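# Broadly distributed timing of adaptation in Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the batch Minority Game with two binary strategies per agent and strategy correlation $0\le\rho<1$. Each agent revises his or her choice on an individual time scale, periodically or at random, and the time scales are assigned independently of the strategies. In the limit where they are spread over many octaves, we compute the volatility of the large game exactly throughout the ergodic phase $\alpha>\alpha_c(\rho)$. The result is an integral over a Brownian motion absorbed at $\pm1$. It depends neither on the initial scores nor on the distribution of time scales, and it lies strictly below the standard expression for the on-line game. Slower agents lose less to fluctuations than faster ones. For $\alpha\le\alpha_c(\rho)$ we show, in the same limit, that the volatility is at most $(1-\rho)\alpha/2$ for every initial condition. The proofs assume neither ergodicity nor stationarity.

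## 1 Introduction

How efficiently a population of adaptive agents shares a resource depends on when the agents act on what they have learnt. The Minority Game (MG) [1] is a simple setting in which to examine this dependence. In it $N$ traders respond to one of $P=\alpha N$ pieces of public information by buying or selling, and those on the less popular side win. Each trader owns a few fixed random strategies and uses the one with the best record.

Replica calculations [2,3] and generating functionals [4,5] locate a phase transition at a value $\alpha_c$, and give the persistent order parameters above it. The volatility, which measures the total loss of the agents, is harder to obtain, because it involves correlations at all time lags. Exact expressions have been derived for spherical variants [6] and for $\alpha\to0$ [4]. The usual formulae for the conventional game are approximations.

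Galla and Sherrington [7] showed that the volatility is sensitive to the timing of adaptation. They let the two strategies of an agent agree with probability $\rho$, and allowed revisions either every $M$ steps or with probability $1/M$ per step, with one $M$ for all agents. For $\rho=0$ and $\alpha>1$ their simulations gave volatilities close to or above the random trading value $\sigma^2=1$. Mosetti, Challet and Zhang [8] simulated a mixture of one fast and one slow group, and saw that mixing can lower the volatility. They did not obtain an analytical solution for that case. Heterogeneous frequencies of trading, as opposed to revising, are treated in [9].

In this paper we ask what happens when the population has no typical time scale, so that each octave of revision times contains only a small fraction of the agents. We find that this limit of the batch game can be solved. Theorem 1 gives the volatility for every $\rho<1$ and every $\alpha>\alpha_c(\rho)$, together with its division among fast and slow agents. Just above the transition it is about $0.27$ for $\rho=0$ and about $0.045$ for uncorrelated strategies, where the on-line formula gives $1$ and $0.114$. Theorem 2 shows that the branch $\sigma^2\sim1/\alpha$ at small $\alpha$ disappears in the same limit. We are not aware of an earlier calculation of the volatility at finite $\alpha$ with heterogeneous revision times.

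The method is to average the trajectory over shorter and shorter blocks of time. These averages form a martingale. We show that its increments asymptotically follow the rule of the Gram–Schmidt walk, a rounding algorithm of Bansal, Dadush, Garg and Lovett [10], and we use their observation that successive phases of that walk move in orthogonal directions. The resulting description resembles Sompolinsky's hierarchy of time scales in spin glasses [11], although here the hierarchy is imposed. One time scale per player has also been used to obtain convergence of learning in finite games [12].

## 2 Model definitions

Agent $i=1,\dots,N$ holds two strategies $R_{i,\pm}\in\{-1,1\}^P$, with $P=\alpha N$. The pairs $(R_{i,+}^\mu,R_{i,-}^\mu)$ are independent. Each consists of two symmetric signs which agree with probability $\rho\in[0,1)$. Put $\omega_i=(R_{i,+}+R_{i,-})/2$ and $\xi_i=(R_{i,+}-R_{i,-})/2$. An agent using strategy $s_i=\pm1$ then bids $\omega_i^\mu+s_i\xi_i^\mu$.

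Let $o_i$ and $x_i$ be $\omega_i$ and $\xi_i$ divided by $\sqrt{(1-\rho)P}$, and let $X$ be the matrix with columns $x_i$. For $m\in[-1,1]^N$ define

$$Y(m)=\sum_i(o_i+m_ix_i),\qquad g(m)=X^TY(m).\tag{1}$$

Each agent has a set of revision times, which includes $t=0$. The score differences $q_i$ and the choices $s_i$ evolve according to

$$q(t+1)=q(t)-g(s(t)),\qquad s_i(t)=\begin{cases}\operatorname{sgn}q_i(t)&\text{if $i$ revises at time $t$,}\\ s_i(t-1)&\text{otherwise.}\end{cases}\tag{2}$$

Ties are broken arbitrarily. If everybody revises at every step, this is the batch game of [7], up to a rescaling of the scores.

Write $\langle\cdots\rangle$ for the average over $0\le t<\tau$, and $d_i(t)$ for the time elapsed since the latest revision of agent $i$. We say that the agent has time scale $M_i\ge1$ if

$$\limsup_{\tau\to\infty}\langle d_i\rangle\le M_i,\qquad \limsup_{\tau\to\infty}\langle \mathbf 1\{d_i=0\}\rangle\le 1/M_i.\tag{3}$$

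This holds for revisions every $M_i$ steps, with any phase. It holds almost surely for revisions made with probability $1/M_i$ at each step. The agents are labelled so that $M_1\ge\dots\ge M_N$, and this labelling is fixed before the strategies are drawn. The distribution of time scales is broad if

$$\eta=\sup_{M>0}\frac1N\#\{i:M\le M_i<2M\}\tag{4}$$

is small. For example, $J$ equal groups with time scales $1,2,\dots,2^{J-1}$ have $\eta=1/J$. The time scales need not grow with $N$.

The volatility is the mean square of the total bid, divided by $N$. We will compare it with the minimum of the same quadratic function over the cube:

$$\sigma_\tau^2=(1-\rho)\langle\|Y(s)\|^2\rangle,\qquad h_N=\min_{m\in[-1,1]^N}\|Y(m)\|^2.\tag{5}$$

Here $(z,z')=z\cdot z'/N$ and $\|z\|^2=(z,z)$ for vectors of any dimension, while $|z|$ is the Euclidean norm.

For a set $B$ of agents, $z_B$ is $z$ with the entries outside $B$ set to zero. Similarly $X_B$ is the matrix of columns in $B$, and $X_B^+=(X_B^TX_B)^{-1}X_B^T$. The letter $K$ denotes constants which may change from line to line. They depend only on $\alpha$, $\rho$, and the number $\bar a$ and the test functions introduced below.

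## 3 Block averages and disorder estimates for the batch game

### 3.1 The martingale of block averages

This subsection is deterministic. We assume only that $\|X\|_{\rm op}$ and $\|Y(0)\|$ are at most $K$, so that $\|Y\|$ and $\|g\|$ are bounded on the cube.

Fix $L\ge2$ and put $V_k=\{i:i>kN/L\}$ for $0\le k\le L$. The classes $W_k=V_{k-1}\setminus V_k$ are ordered from slow to fast. Write $\bar m=\langle s\rangle$, $\bar Y=Y(\bar m)$ and $\bar g=g(\bar m)$. We regard $t$ as a uniform random variable on $\{0,\dots,\tau-1\}$, so that $\langle\cdots\rangle$ is an expectation. Since $s$ is bounded, restricting $\tau$ to the multiples of a fixed integer does not change the limit points of averages of functions of $s$.

**Lemma 1.** *Given $L$ and $\epsilon>0$, suppose that $\eta$ is small enough, depending only on $L,\epsilon,K$. Let $\tau$ be a sufficiently large multiple of a suitable integer. Then there are a martingale $m^0,\dots,m^L=s(t)$ in $[-1,1]^N$ and adapted sets $B_0\supseteq\dots\supseteq B_L$, with $B_k\subseteq V_k$, such that, writing $g^k=g(m^k)$,*

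$$\Big\langle\frac1N\sum_{i\notin B_k}(1-|m_i^k|)\Big\rangle\le\epsilon,\tag{6a}$$

$$\langle\|g^k_{B_k}\|^2\rangle\le\epsilon,\tag{6b}$$

$$\Big|\langle(m^k_{V_{k'}},g^k)\rangle+\frac1N\sum_{i\in V_{k'}}|\bar g_i|\Big|\le\epsilon\qquad(k\le k').\tag{6c}$$

Thus at each level $k$ an agent is either frozen, or fickle with almost no drift in score. The fickle agents form the set $B_k$.

*Proof.* Let $J>2L$ be a large power of two. For a power of two $T$, a $T$-block is a set $\{nT,\dots,(n+1)T-1\}$. Call $t$ a crossing of $i$ if $q_i(t)q_i(t+1)\le0$. Let $\mathcal C_T(t)$ be the set of agents with a crossing in the $T$-block containing $t$. The quantity

$$\mathcal E(T)=\langle\|g(s(t))_{\mathcal C_T(t)}\|^2\rangle$$

is non-decreasing in $T$ and is at most $K$.

For $k<L$ let $\hat M_k=\max_{i\in V_k}M_i$, and let $\hat T_k$ be the least power of two not below $\hat M_k$. Take $\tau$ to be a multiple of $\hat T_0J^J$. By the pigeonhole principle there is $T_k\in\{\hat T_kJ,\dots,\hat T_kJ^J\}$ with

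$$\mathcal E(T_k)-\mathcal E(T_k/J)\le K/J.$$

Set $T_L=1$. Every $i\in V_k$ has $M_i\le T_k/J$. The agents outside $V_k$ with $M_i<JT_k$ have time scales in $[\hat M_k,2J^{J+1}\hat M_k)$. For small $\eta$ there are at most $N/J$ of them, which is fewer than a class contains (note that $N\ge1/\eta$). In particular $T_0>T_1>\dots>T_L$.

Let $m^k$ be the average of $s$ over the $T_k$-block containing $t$, and let $B_k=V_k\cap\mathcal C_{T_k}(t)$. These are a martingale and a decreasing adapted sequence of sets. The claims are trivial for $k=L$, so let $k<L$ and $T=T_k$.

*Proof of (6a).* Let $i\in V_k$. For large $\tau$, (3) and Markov's inequality show that $d_i(t)>T/\sqrt J$ for at most a fraction $2/\sqrt J$ of all times. Hence the latest revision precedes the current block for at most a fraction $4/\sqrt J$ of all times.

In a block without a crossing, $q_i$ has a constant strict sign $\varsigma_i$, and $s_i=\varsigma_i$ from the first revision in the block onwards. Therefore

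$$\langle|m_i^k-\varsigma_i|\,\mathbf 1\{i\notin B_k\}\rangle\le8/\sqrt J.\tag{7}$$

An agent with $M_i\ge JT$ revises in at most a fraction $2/J$ of the blocks, and has $|m^k_i|=1$ in all the others. At most $N/J$ agents remain. This gives (6a) for large $J$.

*Proof of (6b).* On the $n$-th block, $Tg_i^k=q_i(nT)-q_i((n+1)T)$. Let $t_1\le t_2$ be the first and last crossings of $i$ in this block. With the sums restricted to the block,

$$|q_i(nT)|\le\sum_{t\le t_1}|g_i(s(t))|,\qquad |q_i((n+1)T)|\le\sum_{t\ge t_2}|g_i(s(t))|.$$

The times which occur here lie in $(T/J)$-blocks without a crossing, or in the at most two $(T/J)$-blocks containing $t_1$ and $t_2$. Applying the Cauchy–Schwarz inequality to these two parts separately gives

$$\langle\|g^k_{B_k}\|^2\rangle\le8\big[\mathcal E(T)-\mathcal E(T/J)\big]+\frac{16}J\mathcal E(T)\le\frac KJ.$$

*Proof of (6c).* Consider $(|q_i(nT)|-|q_i((n+1)T)|)/T$. On a block without a crossing it equals $\varsigma_ig_i^k$, and on any block its modulus is at most $|g_i^k|$. Substitute it for $m_i^kg_i^k$, for all $i\in V_{k'}\subseteq V_k$. By (7) and the last display, this changes $\langle(m^k_{V_{k'}},g^k)\rangle$ by at most $KJ^{-1/4}$. The average over blocks now telescopes to

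$$\frac{|q_i(0)|-|q_i(\tau)|}{\tau}=-|\bar g_i|+O(|q_i(0)|/\tau).$$

Taking $J$ and then $\tau$ large completes the proof. ∎

Since $Y$ and $g$ are affine, $Y^k=Y(m^k)$ and $g^k$ are also martingales. We write $\Delta m^k=m^k-m^{k-1}$, and similarly for other increments. For $k=k'=0$, (6c) reads

$$\langle\|Y^0-\bar Y\|^2\rangle+\frac1N\sum_i(\bar m_i\bar g_i+|\bar g_i|)\le\epsilon.\tag{8}$$

Both terms are non-negative. By convexity, $\|\bar Y\|^2-h_N$ is at most twice the second. Hence

$$0\le\langle\|Y^0\|^2\rangle-h_N\le2\epsilon,\qquad \frac{\sigma_\tau^2}{1-\rho}=\langle\|Y^0\|^2\rangle+\sum_{k=1}^L\langle\|\Delta Y^k\|^2\rangle.\tag{9}$$

The conditional variance of $\Delta m_i^k$ is at most $1-(m_i^{k-1})^2$. Using this in (6a), and taking differences in (6b) and (6c), we obtain for $1\le k\le k'$

$$\langle\|\Delta m^k_{B_{k-1}^c}\|^2\rangle\le2\epsilon,\qquad\langle\|\Delta g^k_{B_k}\|^2\rangle\le4\epsilon,\qquad|\langle(\Delta m^k_{V_{k'}},\Delta g^k)\rangle|\le2\epsilon.\tag{10}$$

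### 3.2 Estimates uniform in the sets of fickle agents

The sets $B_k$ depend on the strategies in a way that we cannot follow. We therefore need estimates which hold for all possible sets at once. "With high probability" will mean with probability tending to one over the strategies as $N\to\infty$.

We use the Hanson–Wright inequality [13] in its exponential-moment form. Let $z$ have independent centred entries of subgaussian norm at most $b$, and let $D=z^TAz-\mathbb E\,z^TAz$. Then, for an absolute constant $K_0$,

$$\mathbb Ee^{tD}\le\exp(K_0t^2b^4\|A\|_{\rm HS}^2)\qquad\text{for }|t|\le1/(K_0b^2\|A\|_{\rm op}).$$

**Lemma 2.** *Fix $0<\bar a<\alpha$. There are $K,\kappa>0$ such that, for each sufficiently large fixed $L$, the following hold with high probability.*

*(i) $\|X\|_{\rm op}\le K$ and $\|Y(0)\|\le K$. Moreover $|Xz|\ge\kappa|z|$ for all $z$ with at most $\bar aN$ non-zero entries.*

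*(ii) For all $B$ with $|B|\le\bar aN$,*

$$\frac1N\sum_{j\in B}\Big|[(X_B^TX_B)^{-1}]_{jj}-\frac1{1-|B|/P}\Big|\le KN^{-1/8}.$$

*(iii) Let a family of at most $e^{N\sqrt L}$ sequences $(Q_1,\dots,Q_L)$ be prescribed, where $Q_k$ is a symmetric $P\times P$ matrix of norm at most one which depends only on the columns in $V_k$. Then for all these sequences and all $u\in[-2,2]^N$,*

$$\Big|\sum_{k=1}^L\Big[(Xu_{W_k},Q_kXu_{W_k})-\|u_{W_k}\|^2\,\frac{\operatorname{tr}Q_k}P\Big]\Big|\le L^{-1/8}.\tag{11}$$

*Proof.* (i) The entries of $\sqrt PX$ are independent, centred, bounded and of unit variance. The two upper bounds are standard. So is the existence of $\delta>0$ such that $|Xz|\ge|z|/2$ for all $z$ with at most $\delta N$ non-zero entries [14].

We now split the sphere as in [15]. A unit vector within distance $1/(4K+2)$ of such a sparse vector has $|Xz|\ge1/4$. For any other unit vector, the entries of modulus at most $(\delta N)^{-1/2}$ carry norm at least $1/(4K+2)$. The Berry–Esseen theorem, applied to these entries, gives

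$$\Pr(\sqrt P\,|(Xz)_\mu|\le t)\le K(t+N^{-1/2}).$$

Choose $\gamma>0$ with $(1-\gamma)\alpha>\bar a$. If $|Xz|\le t$, then at least $(1-\gamma)P$ coordinates satisfy $\sqrt P\,|(Xz)_\mu|\le t/\sqrt\gamma$. For fixed small $t$ and large $N$, this has probability at most $2^P(Kt)^{(1-\gamma)P}$.

The vectors of this second kind with at most $\bar aN$ non-zero entries have a $t/(2K)$-net of size at most $2^N(K/t)^{\bar aN}$. For small $t$ a union bound shows that $|Xz|>t$ on the net, and hence $|Xz|\ge t/2$ for all these vectors.

(ii) Let $n_0=\lceil\sqrt N\rceil$. Sets with $|B|<n_0$ are covered by (i). Otherwise take $S\subseteq B$ of size $n_0$, and let $\Pi$ project onto the orthogonal complement of the columns in $B\setminus S$. Put $\beta=\operatorname{tr}\Pi/P$ and $G=X_S^T\Pi X_S-\beta I$.

For symmetric $U$ of norm at most one, $\operatorname{tr}(UG)$ is a centred quadratic form in $\sqrt PX_S$ with matrix $U\otimes\Pi/P$. By the Hanson–Wright inequality, its modulus exceeds $n_0N^{-1/8}$ with probability at most $2e^{-N^{5/4}/K}$. There are at most $3^N$ pairs $(S,B)$, and the matrices $U$ have a $1/2$-net of size at most $5^{n_0^2}$. With high probability, therefore, every $G$ has trace norm at most $2n_0N^{-1/8}$.

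The $S\times S$ block of $(X_B^TX_B)^{-1}$ is $(G+\beta I)^{-1}$. By (i) its norm is at most $\kappa^{-2}$, and $\beta=1-(|B|-n_0)/P\ge1-\bar a/\alpha$. The block therefore differs from $\beta^{-1}I$ by at most $Kn_0N^{-1/8}$ in trace norm. Averaging over $S$ gives (ii).

(iii) Fix $u$ and a sequence, and let $D_k$ be the $k$-th summand in (11). The entries of $\sqrt{P/N}\,Xu_{W_k}$ are independent, with variance $\|u_{W_k}\|^2$ and subgaussian norm at most $K/\sqrt L$. Conditionally on the columns in $V_k$,

$$\mathbb Ee^{tD_k}\le e^{Kt^2/(NL^2)}\qquad\text{for }|t|\le NL/K.$$

Integrate over the columns in $W_1,W_2,\dots$ in this order. Chernoff's bound then gives $|\sum_kD_k|\le L^{-1/8}/2$, except with probability $2e^{-NL^{3/4}/K}$. For large $L$ this allows a union bound over the family and over the $(4L+1)^N$ points $u$ of a grid of mesh $1/L$. By (i), moving $u$ to the nearest grid point changes the sum by at most $K/L$. ∎

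The sequences to which we apply (iii) are specified by a chain $B_0\supseteq\dots\supseteq B_L$ with $B_k\subseteq V_k$, and by at most one sign and one level per agent. There are $e^{O(N\log L)}$ such data, so a single family contains them all. Matrices of norm at most $K$ are rescaled. A matrix is set to zero if it is undefined or has larger norm, which does not happen when (i) holds.

### 3.3 Persistent order parameters

Put $r=\rho/(1-\rho)$. For $\rho>0$ let $Z_0$ be $z/\lambda$ clipped to $[-1,1]$, where $z$ is standard Gaussian and

$$\lambda^2(r+c)=\alpha,\qquad c=\mathbb EZ_0^2,\qquad\phi=\Pr(|Z_0|=1).\tag{12}$$

These are the equations of [3,7]. They have a unique solution, because $\lambda^2c=\mathbb E\min(z^2,\lambda^2)$ increases with $\lambda$. One has

$$\frac{\alpha-(1-\phi)}{\lambda^2}=r+\phi-\sqrt{\frac2\pi}\,\frac{e^{-\lambda^2/2}}\lambda,$$

and the right-hand side increases with $\lambda$. Thus $\alpha>1-\phi$ precisely when $\alpha$ exceeds the critical value $\alpha_c(\rho)$ of [3,7]. For $\rho=0$ we have $\alpha_c=1$, and for $\alpha>1$ we set $Z_0=c=\phi=0$. Define

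$$h=(r+c)\Big(1-\frac{1-\phi}\alpha\Big)^2\quad\text{for }\alpha>\alpha_c,\qquad h=0\quad\text{for }\alpha\le\alpha_c.\tag{13}$$

We need these known statics in a rigorous form. The proof combines the Gaussian min-max theorem [16], used for a similar problem in [17], with Lindeberg's method as in [18].

**Lemma 3.** *We have $h_N\to h$ in probability. Suppose that $\alpha>\alpha_c(\rho)$ and $\delta>0$. Then there is $\epsilon>0$ such that, with high probability, every $m\in[-1,1]^N$ with $\|Y(m)\|^2\le h+\epsilon$ has the following property. The empirical law of the pairs $(i/N,m_i)$ is within Wasserstein distance $\delta$ of the product of the uniform law on $[0,1]$ and the law of $Z_0$.*

*Proof.* For $\rho=0$ we have $Y(m)=Xm$ and $h_N=0$. The second claim then follows from Lemma 2(i) with $\bar a=1$.

Let $\rho>0$, and first replace the $\xi_i^\mu$ and $\omega_i^\mu$ by independent centred Gaussians with the same variances. Then $\sqrt\alpha\,\|Y(m)\|=|\mathsf G\tilde m|/N$, where $\mathsf G$ is a standard Gaussian $P\times(N+1)$ matrix and $\tilde m=(m,\sqrt{rN})$.

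Let $z,z'$ be independent standard Gaussian vectors. The min-max theorem states that, for compact $S$ and real $t$,

$$\Pr\Big(\min_{m\in S}|\mathsf G\tilde m|<t\Big)\le2\Pr\Big(\min_{m\in S}\big[|\tilde m||z'|-z\cdot\tilde m\big]_+\le t\Big).$$

If $S$ is convex, the same holds with the inequalities inside both probabilities reversed. The square bracket divided by $N$ equals, up to a uniform $o(1)$ and with the last entry of $z$ dropped,

$$\Psi(m)=\sqrt{\alpha(r+\|m\|^2)}-(z,m).$$

This function is strongly convex on the cube with respect to $\|\cdot\|$, uniformly in $N$. Let $m^*_i$ be $z_i/\lambda$ clipped to $[-1,1]$. The gradient of $\Psi$ at $m^*$ is $\lambda m^*-z+o(1)$, and $(\lambda m^*-z,m-m^*)\ge0$ on the cube. Hence

$$\Psi(m)\ge\Psi(m^*)+\|m-m^*\|^2/K-o(1),\qquad\Psi(m^*)\to\frac{\alpha-(1-\phi)}\lambda.$$

Both claims follow for Gaussian disorder. For the first take $S$ to be the cube, and for the second take the set of $m$ whose empirical law is at distance at least $\delta$ from the product law.

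It remains to transfer $\min_S\|Y\|^2$ to binary strategies, for deterministic $S$. Take a $\gamma$-net $S'$ of $S$ in the maximum norm, with at most $(3/\gamma)^N$ points, and put

$$F=-\frac1{\beta N}\log\sum_{m\in S'}e^{-\beta|Y(m)|^2}.$$

In either model $F$ is, with high probability, within $K\gamma+\beta^{-1}\log(3/\gamma)$ of the minimum.

Let $\varphi$ be a test function with three bounded derivatives. Replace the pairs $(\xi_i^\mu,\omega_i^\mu)$ by Gaussian pairs one at a time. Their first and second moments agree. The third derivatives of $\varphi(F)$ with respect to one pair are at most a constant, depending on $\beta$ and $\varphi$, times $N^{-5/2}$ times the Gibbs average of $1+|Y^\mu|^3$.

Deleting the factor $e^{-\beta(Y^\mu)^2}$ from the Gibbs weight can only increase this average, since the factor decreases with $|Y^\mu|$. The weight is then independent of row $\mu$, so the average has bounded expectation. The $NP$ replacements thus change $\mathbb E\varphi(F)$ by $O(N^{-1/2})$. Now let $N\to\infty$, $\beta\to\infty$ and $\gamma\to0$, in this order. ∎

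## 4 Broad distribution of time scales

### 4.1 Volatility in the ergodic regime

Let $\alpha>\alpha_c(\rho)$. Let $Z_v$, $v\ge0$, be a standard Brownian motion started from $Z_0$ and stopped at $\pm1$. Define

$$n(v)=\Pr(|Z_v|<1),\quad w(v)=\mathbb E(1-Z_v^2),\quad y(v)=\frac{1-c-\alpha v}{w(v)},\quad a(v)=y(v)n(v).\tag{14}$$

These functions are continuous, and $w'=-n$. Since $n\le1-\phi<\alpha$, we have $y\le1$ and $a<\alpha$. Hence

$$y'=-(\alpha-a)/w<0.\tag{15}$$

The function $y$ decreases from $1$ at $v=0$ to $0$ at $v_*=(1-c)/\alpha$. For a rank $\theta\in[0,1]$ we define $v(\theta)$ by $y(v(\theta))=1-\theta$. As the proof will show, $a(v(\theta))$ is the fraction of agents who are fickle on the time scale of agent $\theta N$. Put

$$\boxed{\ \sigma_*^2=(1-\rho)\Big[h+\alpha\int_0^{v_*}\Big(1-\frac{a(v)}\alpha\Big)^2dv\Big]\ }\tag{16}$$

and

$$\Lambda(\theta)=w(v(\theta))\Big(1-\frac{a(v(\theta))}\alpha\Big).\tag{17}$$

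The function $\Lambda$ describes who bears the losses. The mean loss of agent $i$ is the average product of his or her bid with the total bid. It equals

$$(1-\rho)\big[o_i\cdot\bar Y+\bar m_i\bar g_i+\Lambda_i\big],\qquad\Lambda_i=\langle s_ig_i(s)\rangle-\bar m_i\bar g_i.$$

Only the fluctuation term $\Lambda_i$ depends on the timing in the long run. Indeed, the proof of (8) used no assumption on $\eta$, so at fixed $N$ its left-hand side tends to zero as $\tau\to\infty$. The first two terms in the bracket therefore tend to $o_i\cdot Y^*-|x_i\cdot Y^*|$, where $Y^*$ is the point of least norm in $Y([-1,1]^N)$.

**Theorem 1.** *Let $0\le\rho<1$, $\alpha>\alpha_c(\rho)$ and $\delta>0$. There is $\eta_0>0$ such that the following holds with high probability. For all time scales $M_1\ge\dots\ge M_N$ with $\eta\le\eta_0$, all revision times obeying (3) and all initial scores,*

$$\limsup_{\tau\to\infty}|\sigma_\tau^2-\sigma_*^2|\le\delta,\qquad\limsup_{\tau\to\infty}\ \sup_{0\le\theta\le1}\Big|\frac1N\sum_{i>\theta N}\Lambda_i-\int_\theta^1\Lambda\Big|\le\delta.$$

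*The function $\Lambda$ is strictly increasing, so faster agents lose more to fluctuations.*

The last statement is immediate. As a function of $v$ we have $\Lambda=w-(v_*-v)n$, whose derivative is $-(v_*-v)n'>0$ on $(0,v_*)$. The rest of the proof occupies Sections 4.2 to 4.4.

### 4.2 The response of the fast agents

Fix $\bar a\in(1-\phi,\alpha)$. By a diagonal choice there are events of probability tending to one, along which every instance of Lemmas 2 and 3 holds for all large $N$. If Theorem 1 failed, there would be a sequence of counterexamples in these events with $N\to\infty$ and $\eta\to0$. It is therefore enough to prove convergence along any such sequence, with $\tau$ as large as Lemma 1 requires. From now on the strategies are fixed, and the only randomness is the time $t$.

Apply Lemma 1 with $\epsilon\to0$ slowly. By (9) and Lemma 3, the empirical law of $(i/N,m_i^0)$ converges in probability to the product law.

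Intersect every $B_k$ with the set of the $\min(N,\lfloor\bar aN\rfloor)$ agents of smallest $|m_i^0|$. Since $\bar a>1-\phi$, the sum of $1-|m_i^0|$ over the excluded agents is $o(N)$ in mean. As $1-|m_i^k|$ is a supermartingale, the intersection adds only $o(1)$ to the left-hand side of (6a), whatever the value of $L$. It preserves (6b) and (6c).

We may thus assume that $|B_0|\le\bar aN$. We let $L\to\infty$ so slowly that Lemma 2 applies and that (6) and (8)–(10) hold with $\epsilon\le L^{-4}$.

Let $\Pi_k$ project onto the orthogonal complement of the columns in $B_k$. Define

$$a_k=\frac{|B_k|}N,\qquad u^k=\Delta m^k_{W_k\cap B_{k-1}},\qquad p^k=u^k-X_{B_k}^+Xu^k,\qquad\Delta v_k=\frac{\|u^k\|^2}{\alpha-a_k},\tag{18}$$

and $v_k=\sum_{l\le k}\Delta v_l$. The vector $u^k$ is the move of the class whose time scale is being passed. The vector $p^k$ adds to it the least-squares compensation by the agents who remain fickle. It is supported on $B_{k-1}$, and

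$$Xp^k=\Pi_kXu^k,\qquad\|u^k\|^2+\|p^k\|^2+\Delta v_k\le K/L.\tag{19}$$

Let $\ell_j$ be the index of the class containing $j$, and put

$$\zeta_j^l=(\Delta m_j^l)^2-\mathbf 1\{j\in B_l\}\Delta v_l,\qquad\zeta_j=\max_{k<\ell_j}\Big|\sum_{l\le k}\zeta_j^l\Big|.$$

**Lemma 4.** *Along the sequence,*

$$\sum_k\langle\|\Delta m^k-p^k\|^2\rangle\to0,\tag{20}$$

$$\Big\langle\frac1N\sum_j\zeta_j\Big\rangle\to0,\qquad\Big\langle\max_k\Big|\sum_{l\le k}\|\Delta m^l\|^2-\alpha v_k\Big|\Big\rangle\to0.\tag{21}$$

*Proof.* Let $F_k=(B_{k-1}\setminus B_k)\cap V_k$ be the set of fast agents who freeze at level $k$, and let $e^k=\Delta m^k_{F_k}$. The main point is that the moves $e^k$ are negligible.

The set $B_{k-1}$ is the disjoint union of $W_k\cap B_{k-1}$, $F_k$ and $B_k$. By Lemma 2(i), $\|\Delta Y^k-\Pi_k\Delta Y^k\|\le\kappa^{-1}\|\Delta g^k_{B_k}\|$. The first two bounds in (10) therefore give

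$$\Delta Y^k=\Pi_kX(u^k+e^k)+O(\sqrt\epsilon)\tag{22}$$

in root mean square. All three bounds in (10), with $k'=k$, give $\langle(Xe^k,\Delta Y^k)\rangle=O(\sqrt\epsilon)$. Hence

$$\langle\|\Pi_kXe^k\|^2\rangle\le\big\langle\|e^k\|\,\|X_{F_k}^T\Pi_kXu^k\|\big\rangle+O(\sqrt\epsilon).$$

Now $\Pi_kXe^k=Xz$ for a vector $z$ which is supported on $B_{k-1}$ and agrees with $e^k$ on $F_k$. Its norm is thus at least $\kappa\|e^k\|$, and it follows that

$$\sum_k\langle\|e^k\|^2\rangle\le K\sum_k\langle\|X_{F_k}^T\Pi_kXu^k\|^2\rangle+O(L\sqrt\epsilon).$$

Apply (11) with $u=\sum_ku^k$ and $Q_k=\Pi_kX_{F_k}X_{F_k}^T\Pi_k$, whose trace is at most $K|F_k|$. The sets $F_k$ are disjoint, so the sum on the right is at most $KL^{-1/8}+K/L$. Hence $\sum_k\langle\|e^k\|^2\rangle\to0$.

The vector $\Delta m^k_{B_{k-1}}-p^k$ is supported on $B_{k-1}$. By (22) its image under $X$ is $\Pi_kXe^k+O(\sqrt\epsilon)$. Lemma 2(i) and (10) now give (20).

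For (21), choose signs $\varsigma_j$ and levels $k_j<\ell_j$. Let $D_l$ be the diagonal matrix on $B_l$ with entries $\varsigma_j\mathbf 1\{l\le k_j\}$. Apply (11) to $Q_l=(X_{B_l}^+)^TD_lX_{B_l}^+$, and evaluate the traces by Lemma 2(ii). Uniformly in all choices,

$$\frac1N\sum_j\varsigma_j\sum_{l\le k_j}\big[(p_j^l)^2-\mathbf 1\{j\in B_l\}\Delta v_l\big]\to0.$$

Maximising over the signs and levels gives the first claim with $p$ in place of $\Delta m$. The choice $\varsigma_j=1$, $k_j=\min(k,\ell_j-1)$ gives

$$\sum_{l\le k}\|p^l\|^2=\sum_{l\le k}\big(\|u^l\|^2+a_l\Delta v_l\big)+o(1)=\alpha v_k+o(1).$$

Finally, $N^{-1}\sum_{j,l}\langle|(\Delta m_j^l)^2-(p_j^l)^2|\rangle\to0$ by (19), (20) and the Cauchy–Schwarz inequality. ∎

### 4.3 The effective single-agent process

By (21), almost all fickle agents accumulate quadratic variation according to the same clock $v_k$. We now deduce that their empirical law obeys the heat equation in this clock.

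**Lemma 5.** *The following limits are uniform in deterministic weights $\gamma_j\in[-1,1]$ and deterministic levels $k_j$.*

*(i) Let $\psi$ be a smooth function, and put $\psi_j^l=\gamma_j\mathbf 1\{l<k_j\}\psi(m_j^l,v_l)$. Then $\sum_l(\psi^{l-1},\Delta m^l)\to0$ in mean square.*

*(ii) Let $\Phi(m,v)=e^{\nu^2\pi^2v/8}\cos(\nu\pi m/2)$, with $\nu$ a fixed odd integer. If $k_j<\ell_j$ for all $j$, then*

$$\Big\langle\Big|\frac1N\sum_j\gamma_j\big[\Phi(m_j^{k_j},v_{k_j})-\Phi(m_j^0,0)\big]\Big|\Big\rangle\to0.$$

*Proof.* In both parts we divide the levels into $J$ consecutive windows of nearly equal length, and let $J\to\infty$ at the end. By (19), $v_L\le K$, and $v$ increases by at most $K/J$ in each window.

(i) The sum is a martingale. By (20) its second moment is at most $2\sum_l\langle(\psi^{l-1},p^l)^2\rangle+o(1)$.

Let $\hat\psi^l$ be the value of $\psi^{l-1}$ at the first level of the window containing $l$. Within a window the mean square displacement of $m$ is at most $K/J+o(1)$, by (19) and (20). Each indicator $\mathbf 1\{l<k_j\}$ changes in only one window. Hence

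$$\sum_l\langle(\psi^{l-1}-\hat\psi^l,p^l)^2\rangle\le\frac KL\sum_l\langle\|\psi^{l-1}-\hat\psi^l\|^2\rangle\le\frac KJ+o(1).$$

The vectors $Xp^l$ are mutually orthogonal. Indeed $Xp^l$ is orthogonal to the columns in $B_l$, and $p^{l'}$ is supported on $B_l$ for $l'>l$. For any vector $z$ we have $(z,p^l)=((X_{B_0}^+)^Tz_{B_0},Xp^l)$. Bessel's inequality therefore gives

$$\sum_l(z,p^l)^2\le K\|z\|^2/L.$$

Using this once per window, $\sum_l(\hat\psi^l,p^l)^2\le KJ/L\to0$. This proves (i).

(ii) Since $\Phi_v=-\Phi_{mm}/2$, the increment of $\Phi(m_j^l,v_l)$ at level $l$ is

$$\Phi_m\Delta m_j^l+\tfrac12\Phi_{mm}\zeta_j^l-\tfrac12\Phi_{mm}\mathbf 1\{j\notin B_l\}\Delta v_l+O\big(|\Delta m_j^l|^3+|\Delta m_j^l|\Delta v_l+(\Delta v_l)^2\big).$$

The derivatives are taken at $(m_j^{l-1},v_{l-1})$. We sum over $l\le k_j$, average over $j$ with weights $\gamma_j$, and treat the four terms in turn.

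The first term is negligible by (i).

For the second, note that in any window $|\sum\zeta_j^l|\le2\zeta_j$ and $\sum|\zeta_j^l|\le2\zeta_j+K/J$. Replacing $\Phi_{mm}$ by its first value in each window gives

$$\Big|\sum_{l\le k_j}\Phi_{mm}\zeta_j^l\Big|\le KJ\zeta_j+\frac KJ\sum_{\text{windows}}\operatorname{osc}\Phi_{mm}.$$

By Doob's inequality for the bounded martingale $m_j$, the mean squares of these oscillations sum to at most $K$. By (21), the second term therefore contributes at most $K/\sqrt J+o(1)$.

For the third, $|\Phi_{mm}|\le K(1-|m_j^{l-1}|)$, and $j\in B_{l-1}\setminus B_l$ for at most one $l$. By (6a) and (19) the contribution is at most $K(\epsilon+1/L)$.

For the fourth, $(\Delta m_j^l)^2\le\min(4,2\zeta_j+K/L)$ and $\sum_{l\le k_j}(\Delta m_j^l)^2\le K+\zeta_j$. The remainders thus sum to at most $K(\zeta_j+\zeta_j^{1/2}+L^{-1/2})$, and (21) applies. ∎

### 4.4 Self-consistent solution

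We can now identify $v_k$ and $a_k$, and complete the proof of Theorem 1. Random errors written $o(1)$ tend to zero in mean, uniformly in $k$.

Let $f$ be an even continuous function with $f(\pm1)=0$, and put $E_f(v)=\mathbb Ef(Z_v)$. Then

$$\frac1N\sum_{j\in V_k}f(m_j^k)=(1-k/L)\,E_f(v_k)+o(1).\tag{23}$$

For $f=\cos(\nu\pi m/2)$ with $\nu$ odd, this follows from Lemma 5(ii) and the convergence of the empirical law of $m^0$, because $E_f(v)=e^{-\nu^2\pi^2v/8}E_f(0)$. Every other such $f$ is a uniform limit of linear combinations of these cosines.

*The clock.* Take $f=1-m^2$ in (23) and use (6a). This gives

$$1-\|m^k\|^2=(1-k/L)\,w(v_k)+o(1).$$

On the other hand, Lemma 5(i) and (21) give

$$\|m^k\|^2=\|m^0\|^2+2\sum_{l\le k}(m^{l-1},\Delta m^l)+\sum_{l\le k}\|\Delta m^l\|^2=c+\alpha v_k+o(1).$$

Thus $y(v_k)=1-k/L+o(1)$. By (15), and since $v_k$ is monotone in $k$,

$$\max_k|v_k-v(k/L)|=o(1).\tag{24}$$

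*The fraction of fickle agents.* Apply Lemma 5(ii) with $k_j=\ell_j-1$ and $\gamma_j=e^{-\nu^2\pi^2v(j/N)/8}$. Together with (24), this gives

$$\frac1N\sum_jf(m_j^{\ell_j-1})=\int_0^1E_f(v(\theta))\,d\theta+o(1),$$

first for the cosines and then for all $f$ as above. By (6a), (10) and the martingale property,

$$\sum_k\langle\|u^k\|^2\rangle=\frac1N\sum_j\big\langle1-(m_j^{\ell_j-1})^2\big\rangle+O(L\epsilon)\ \to\ \int_0^1w(v(\theta))\,d\theta=\int_0^{v_*}(\alpha-a)\,dv.$$

The last equality is (15). Since $\|u^k\|^2=(\alpha-a_k)\Delta v_k$, comparison with the Riemann sums of the last integral shows that

$$\sum_k\langle(a_k-a(v_k))\Delta v_k\rangle\to0.\tag{25}$$

Next take $f=\min(1,J(1-|m|))$. By (6a) and (23),

$$a_k\ge(1-k/L)E_f(v_k)-o(1).$$

As $J\to\infty$, $E_f$ increases to $n$, uniformly on bounded intervals by Dini's theorem. Hence $\max_k\langle(a(v_k)-a_k)_+\rangle\to0$. Combined with (25) and $\Delta v_k\le K/L$, this yields

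$$\sum_k\langle|a_k-a(v_k)|\,\Delta v_k\rangle\to0.\tag{26}$$

*The volatility.* Use (19), (20), and (11) with $Q_l=\mathbf 1\{l>k\}\Pi_l$. Then use (24) and (26). We obtain

$$\begin{aligned}\sum_{l>k}\langle\|\Delta Y^l\|^2\rangle&=\sum_{l>k}\big\langle(1-a_l/\alpha)\|u^l\|^2\big\rangle+o(1)\\&=\alpha\int_{v(k/L)}^{v_*}\Big(1-\frac a\alpha\Big)^2dv+o(1)=\int_{k/L}^1\Lambda+o(1).\end{aligned}\tag{27}$$

For $k=0$, together with (9) and Lemma 3, this proves $\sigma_\tau^2\to\sigma_*^2$.

*The losses.* Decomposing the covariance along the martingale gives

$$\frac1N\sum_{i\in V_k}\Lambda_i=\big\langle((m^0-\bar m)_{V_k},g^0-\bar g)\big\rangle+\sum_{l=1}^L\langle(\Delta m^l_{V_k},\Delta g^l)\rangle.$$

The first term is $O(\sqrt\epsilon)$ by (8). The terms with $l\le k$ are $O(\epsilon)$ by (10). For $l>k$ we have $B_{l-1}\subseteq V_k$, so by (10) the $l$-th term is $\langle\|\Delta Y^l\|^2\rangle+O(\sqrt\epsilon)$. Equation (27) now gives the claim for $\theta=k/L$. Any part of a single class contributes at most $K/\sqrt L$, by the Cauchy–Schwarz inequality, and this covers all other $\theta$. Theorem 1 is proved. ∎

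### 4.5 Comparison with the on-line game

The standard approximation for the on-line game is [3,5,7]

$$\sigma^2\approx(1-\rho)\Big[\frac{r+c}{(1+\chi)^2}+1-c\Big],\qquad\chi=\frac{1-\phi}{\alpha-(1-\phi)}.\tag{28}$$

With $C=c+\alpha v$ and $\chi(C)=a(v)/(\alpha-a(v))$, the exact result (16) becomes

$$\sigma_*^2=(1-\rho)\Big[\frac{r+c}{(1+\chi)^2}+\int_c^1\frac{dC}{(1+\chi(C))^2}\Big].\tag{29}$$

In (28) only the persistent part of the bid is reduced by a susceptibility. In (29) the fluctuations on each time scale are reduced as well, by the agents who are still fickle on that scale. Since $\chi(C)>0$ for $C<1$, (29) is strictly smaller than (28).

For uncorrelated strategies and $\alpha\downarrow\alpha_c\approx0.3374$, numerical quadrature gives $\sigma_*^2\approx0.045$. The corresponding value of (28) is $0.114$.

### 4.6 The fully anti-correlated case

For $\rho=0$ and $\alpha>1$ the Brownian motion starts at the origin, and

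$$\sigma_*^2=\alpha\int_0^{1/\alpha}\Big[1-\Big(\frac1\alpha-v\Big)\frac{n(v)}{w(v)}\Big]^2dv,$$

where

$$n(v)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2v/8},\qquad w(v)=\int_v^\infty n.$$

Thus $\sigma_*^2<1$ for every $\alpha>1$. At large $\alpha$ we have $\sigma_*^2=1-1/\alpha+O(\alpha^{-2})$, and quadrature gives $\sigma_*^2\approx0.27$ as $\alpha\downarrow1$.

This market has no persistent predictability, and (28) gives exactly the random trading value. The entire improvement is due to timing. The slow agents make the market temporarily predictable, and the fast agents trade against them.

## 5 The non-ergodic regime

Below the transition the number of fickle agents may exceed $P$. Their response is then no longer determined by (10), and we do not obtain a formula. The same relations still give a bound.

**Theorem 2.** *Let $0\le\rho<1$, $0<\alpha\le\alpha_c(\rho)$ and $\delta>0$. There is $\eta_0>0$ such that the following holds with high probability. For all time scales $M_1\ge\dots\ge M_N$ with $\eta\le\eta_0$, all revision times obeying (3) and all initial scores,*

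$$\limsup_{\tau\to\infty}\sigma_\tau^2\le\tfrac12(1-\rho)\alpha+\delta.$$

*Proof.* Fix $\bar a<\alpha$. Take the sets $B_k$ of Lemma 1, and define $a_k$ and $u^k$ as in (18). Let $\Pi_k'$ project onto the orthogonal complement of the first $\min(|B_k|,\lfloor\bar aN\rfloor)$ columns in $B_k$.

The first and third bounds in (10) give

$$\langle\|\Delta Y^k\|^2\rangle=\langle(\Delta m^k,\Delta g^k)\rangle=\langle(Xu^k,\Delta Y^k)\rangle+O(\sqrt\epsilon).$$

By the second bound and Lemma 2(i), we may replace $Xu^k$ by $\Pi_k'Xu^k$ here. It follows that

$$\langle\|\Delta Y^k\|^2\rangle\le\langle\|\Pi_k'Xu^k\|^2\rangle+O(\sqrt\epsilon).$$

Put $\psi(a)=1-\min(a,\bar a)/\alpha$. Applying (11) with $Q_k=\Pi'_k$,

$$\sum_k\langle\|\Delta Y^k\|^2\rangle\le\sum_k\langle\psi(a_k)\|u^k\|^2\rangle+O(L^{-1/8}+L\sqrt\epsilon).$$

The sequence $\psi(a_k)$ is monotone, and $\|u^k\|^2\le K/L$. Replacing $\psi(a_k)$ by $\psi(a_{k-1})$ therefore costs at most $K/L$. The conditional mean of $\|u^k\|^2$ at level $k-1$ is at most $|W_k\cap B_{k-1}|/N$, which is at most $a_{k-1}-a_k$. Since $\psi$ is non-increasing, the resulting sum is bounded by

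$$\Big\langle\sum_k\psi(a_{k-1})(a_{k-1}-a_k)\Big\rangle\le\int_0^1\psi(a)\,da\le\frac\alpha2+1-\frac{\bar a}\alpha.$$

By Lemma 3, $h_N\to0$. The theorem now follows from (9), on choosing $\bar a$ close to $\alpha$, then $L$ large, and then $\epsilon$ small. ∎

With a common time scale and a *tabula rasa* start, the volatility of the batch game grows like $1/\alpha$ as $\alpha\to0$ [4,7]. With broadly distributed time scales it tends to zero from any start, provided that $\eta\to0$ is taken before $\alpha\to0$.

## 6 Concluding remarks

We have computed the volatility of the batch MG for $\alpha>\alpha_c(\rho)$ in the limit of broadly distributed revision times, and bounded it for $\alpha\le\alpha_c(\rho)$. With a single time scale, the volatility depends on the detailed oscillations of agents who react at the same speed. For a broad distribution only a small fraction of pairs of agents have comparable speeds, and their contribution drops out. For this reason periodic and random revisions, which behave very differently in [7], give the same result (16).

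The theorems concern the limit $\eta\to0$. The value of $\eta_0$ supplied by the proof is extremely small, and we do not know how many octaves are needed in practice. We have also kept the batch rule for the scores, so sampled information and real market histories are not covered. Below the transition it remains open whether the limiting volatility depends on the initial scores, and we do not claim that the constant $1/2$ in Theorem 2 is optimal.

## References

[1] D. Challet, Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet, M. Marsili, R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[3] D. Challet, M. Marsili, Y.-C. Zhang, Physica A **276**, 284 (2000).

[4] J. A. F. Heimel, A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001).

[5] A. C. C. Coolen, J. A. F. Heimel, J. Phys. A **34**, 10783 (2001).

[6] T. Galla, A. C. C. Coolen, D. Sherrington, J. Phys. A **36**, 11159 (2003).

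[7] T. Galla, D. Sherrington, *Strategy correlations and timing of adaptation in Minority Games*, arXiv:cond-mat/0503743.

[8] G. Mosetti, D. Challet, Y.-C. Zhang, *Minority Games with heterogeneous timescales*, arXiv:physics/0509078.

[9] M. Marsili, M. Piai, Physica A **310**, 234 (2002); A. De Martino, Eur. Phys. J. B **35**, 143 (2003).

[10] N. Bansal, D. Dadush, S. Garg, S. Lovett, *The Gram–Schmidt walk: a cure for the Banaszczyk blues*, arXiv:1708.01079.

[11] H. Sompolinsky, Phys. Rev. Lett. **47**, 935 (1981).

[12] D. S. Leslie, E. J. Collins, Ann. Appl. Probab. **13**, 1231 (2003).

[13] M. Rudelson, R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).

[14] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[15] M. Rudelson, R. Vershynin, Comm. Pure Appl. Math. **62**, 1707 (2009).

[16] C. Thrampoulidis, S. Oymak, B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Proc. 28th Conference on Learning Theory (2015).

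[17] C. Thrampoulidis, W. Xu, B. Hassibi, *Symbol error rate performance of box-relaxation decoders in massive MIMO*, arXiv:1711.11215.

[18] S. B. Korada, A. Montanari, IEEE Trans. Inform. Theory **57**, 2440 (2011).
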